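# Uniform exponential stability of cooperative distributed linear MPC with a bounded number of iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cooperative distributed model predictive controller of Stewart, Venkat, Rawlings, Wright and Pannocchia with its Lyapunov stability constraint deleted and no safeguard put in its place. The plant is linear, the cost is quadratic and detectable, the constraints are convex with the origin in their interior, and a feasible initial guess is given. The controllers may share unstable modes, and the constraints may couple inputs and states. With at most $\bar p$ iterations per sample, the closed loop decays as $\exp(-ck/\bar p)$ from bounded initial data, and $c$ depends only on the model and cost matrices. The overshoot depends on the size and length of the initial guess but not on the horizon. The order $1/\bar p$ is sharp.

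For uncoupled input constraints and fixed positive step sizes, the constants can also be made independent of the iteration count if and only if the controllers share no mode on the unit circle. For stabilizable input-constrained plants and long horizons, we obtain a horizon-independent margin against estimate error. For input-coupled networks of bounded degree with finitely many subsystem types and a bounded iteration count, deviations decay exponentially in time and in graph distance, uniformly in the number of subsystems. No weak coupling is assumed.

*Keywords:* Cooperative control; Model predictive control; Suboptimal control; Exponential stability; String stability

## 1. Introduction

Model predictive control (MPC) of a large plant is often divided among several controllers that exchange their planned inputs. Three parameters of such a design tend to change during its life. The horizon is lengthened to enlarge the operating region, the number of exchanges per sample follows the available communication, and subsystems are added. A stability guarantee is most useful when its constants survive these changes.

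In the *cooperative* strategy of Stewart et al. [1], each controller minimizes the plantwide objective over its own inputs, and the proposals are averaged. Their main result [1, Theorem 9] gives exponential stability after any fixed number of iterations. It requires each unstable mode of the model to be driven by a single controller. Following suboptimal MPC theory [2], it also places a Lyapunov stability constraint in each local problem, which bounds the input sequence by a multiple of the state near the origin. The resulting decay rate depends on the horizon and on the size of the plant.

Cooperative control has since been extended to nonlinear plants [3], tracking [4], distributed terminal sets [5] and iteration-free implementations [6]. The closest results to ours are those of Pannocchia et al. [7] and Allan et al. [8]. They replace the Lyapunov constraint by the requirement that, near the origin, the cost not exceed the terminal penalty, and they prove inherent robustness. With a positive definite stage cost, this safeguard also yields a horizon-independent rate on sublevel sets of the cost. It needs a stabilizing plantwide feedback and a plantwide cost test, however, and it bounds only the plantwide norm.

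Other work analyzes the optimizer together with the plant. Feller and Ebenbauer [9] prove asymptotic stability for any number of iterations with relaxed barrier functions, and Van Parys and Pipeleers [10] treat a single proximal gradient step. The results in [11,12] require sufficiently many iterations of a convergent method. Spatial decay is known for exact solutions of graph-structured problems under regularity conditions [13], and string stability [14] has been enforced in distributed MPC through added constraints [15].

In this paper we show that the cooperative iteration needs neither a safeguard nor convergence to the optimum. The key estimate is that one iteration increases the cost weighted by $e^{\theta t}$ by a factor of only $1+O(\theta^2)$, even with active constraints, whereas one sample gains a factor $e^{-\theta}$. This use of weights follows Davies' method for heat kernels [16]. Exponential weights have been applied to exact optimal control problems in [17].

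Section 2 gives a stability criterion based on weighted costs, and Section 3 proves the horizon-independent rate for a bounded iteration count. Section 4 treats output feedback. Section 5 determines, for uncoupled input constraints, when the bound on the iteration count can be dropped. Section 6 bounds each subsystem of a sparse input-coupled network uniformly in the network size. An example then shows that more iteration can slow the closed loop. To our knowledge, these results are new.

**Notation.** The Euclidean norm is $|\cdot|$, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. We write $\mathbb I_{l:m}=\{l,\dots,m\}$ and $a_+=\max(a,0)$. Unless stated otherwise, $C$ is a constant that depends only on the model and cost matrices and may change between occurrences.

## 2. Suboptimal model predictive control

Consider $x^+=Ax+Bu$ with $x\in\mathbb R^n$. We write $z=(x,u)$ and $\ell(z)=x'Qx+u'Ru$, and denote the symmetric bilinear form of $\ell$ by $\langle\cdot,\cdot\rangle$.

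**Assumption 1.** $Q\ge0$, $R>0$, and $(A,Q)$ is detectable.

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus at least one. Choose $G$ such that $A-GQ$ is stable. Fix $\rho\in[1/e,1)$ larger than the spectral radii of $A-GQ$ and $A(I-\Pi)$, and set $\bar\theta=-\log\rho\le1$.

A *trajectory* is a solution $z(t)$, $t\ge0$, of the model such that $u(t)=0$ and $\Pi x(t)=0$ for all large $t$. It has *length* $N_0$ if this holds for all $t\ge N_0$. Every trajectory is $O(\rho^t)$, so the sums below converge.

We store the past and the prediction in one trajectory, indexed by absolute time. The controller starts from an initial guess $z_{-1}$ of length $N_0$, whose size is
$$\beta=|(x(0),u(0),\dots,u(N_0-1))|.$$
At sample $k$ it changes the inputs of $z_{k-1}$ at the times $\mathbb I_{k:k+N-1}$ to obtain $z_k$. The closed-loop state and input are $(x(k),u(k))=z_k(k)$. In this indexing, the usual warm start (shift and append zero) is simply $z_{k-1}$.

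**Definition 2** (*Weight*)**.** For $0\le\theta\le\bar\theta$, a $\theta$-weight is a sequence with $\varphi(0)=1$ and $\varphi(t)\le\varphi(t+1)\le e^\theta\varphi(t)$. We set
$$\langle y,z\rangle_\varphi=\sum_{t\ge0}\varphi(t)\langle y(t),z(t)\rangle,\qquad \|z\|_\varphi^2=\langle z,z\rangle_\varphi,\qquad |z|_\varphi^2=\sum_{t\ge0}\varphi(t)|z(t)|^2,$$
and omit the subscript when $\varphi\equiv1$.

**Lemma 3** (*Norm bounds*)**.** *Under Assumption 1, every trajectory $z$ and every weight satisfy*
$$|z|_\varphi\le c_1(|x(0)|+\|z\|_\varphi),\qquad \|z_{-1}\|_\varphi\le c_2\beta. \tag{2.1}$$
*Here $c_1$ depends only on the model and cost, and $c_2$ depends also on $N_0$.*

**Proof.** Writing $x^+=(A-GQ)x+GQx+Bu$ gives
$$|x(t)|\le C\rho^t|x(0)|+C\sum_{\tau<t}\rho^{t-\tau}\ell(z(\tau))^{1/2}. \tag{2.2}$$
Multiply by $\varphi(t)^{1/2}\le\rho^{-(t-\tau)/2}\varphi(\tau)^{1/2}$ and apply Young's convolution inequality. Together with $R>0$, this gives the first bound. For the second, $|z_{-1}(t)|\le C(N_0)\rho^t\beta$ and $\varphi(t)\le\rho^{-t}$. □

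Set $c_3=c_1(1+c_2)$.

**Lemma 4** (*Exponential stability of suboptimal MPC*)**.** *Let $\varphi(t)=e^{\theta(t-t_0)_+}$ with $0<\theta\le\bar\theta$ and $t_0\ge0$. If a trajectory $y$ starts at $x(0)$ and satisfies $\|y\|_\varphi^2\le e^{\theta(k+1)/2}\|z_{-1}\|_\varphi^2$, then*
$$|y(t)|\le2c_3e^{\theta t_0/2}e^{-\theta t/4}\beta\qquad\text{for all }t\ge k.$$

**Proof.** By (2.1), $e^{\theta(t-t_0)/2}|y(t)|\le|y|_\varphi\le c_3e^{\theta(k+1)/4}\beta\le2c_3e^{\theta t/4}\beta$. □

## 3. Cooperative model predictive control

### 3.1. Definitions

#### 3.1.1. Models

The input is divided among $M$ controllers,
$$x^+=Ax+\sum_{i=1}^MB_iu_i .$$
No structure is imposed on $A$. The reachable subspace of controller $i$ is $\mathcal R_i=\operatorname{range}[B_i\ AB_i\ \cdots\ A^{n-1}B_i]$.

#### 3.1.2. Constraints

**Assumption 5.** The constraint set $\mathbb Z$ for $(x,u)$ is closed and convex, and $\mathbb B_r\subseteq\mathbb Z$ for some $r>0$.

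A trajectory is *feasible at sample $k$* if it has length $k+N$ and $z(t)\in\mathbb Z$ for all $t\ge k$. Thus the unstable modes vanish at the end of the horizon, as in [1]. Throughout, $z_{-1}$ is feasible at sample $0$ and has length $N_0\le N$. The set of states that admit such a guess is $\mathcal X_N$. We call $t$ a *contact time* of $z$ if $z(t)\notin\operatorname{int}\mathbb Z$.

#### 3.1.3. Objective function

The plantwide objective is $V(z)=\|z\|^2$. At sample $k$ it consists of the fixed past cost, $N$ stage costs, and the cost to go of the stable modes under zero input. The last term is the terminal penalty of [1].

#### 3.1.4. Cooperative model predictive control algorithm

At sample $k$ the iteration starts from $z=z_{k-1}$. Each controller $i$ computes the *local solution*
$$y_i=\arg\min_y V(y). \tag{3.1}$$
The minimum is over trajectories that are feasible at sample $k$, start at $x(0)$, and have the same inputs as $z$ except for $u_i(k),\dots,u_i(k+N-1)$. The next iterate is
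$$z^+=z+\sum_{i=1}^Mw_i(y_i-z),\qquad w_i\ge0,\quad\sum_iw_i\le1. \tag{3.2}$$
After $p(k)\ge0$ iterations the result is $z_k$. The step sizes $w_i$ may change at every iteration. For the plants of [1], this is the algorithm of that paper with its constraint (3.6e) deleted.

**Lemma 6** (*Feasibility and descent*)**.** *Each problem (3.1) has a unique solution, all iterates are feasible, and $V(y_i)\le V(z)$ and $V(z^+)\le V(z)$.*

**Lemma 7** (*Growth of the weighted cost*)**.** *Under Assumptions 1 and 5 there is a $\kappa\ge\bar\theta^{-1/2}$, depending only on the model and cost, with the following property. Let $y$ be a local solution computed from $z$ at sample $k$, and let $\delta=y-z$. Let $\varphi$ be a $\theta$-weight that is constant on $\mathbb I_{0:t_0}$. Suppose $y$ has at most $L$ contact times $t$ with $\max(k,t_0)\le t<k+N$. Then, with $\varepsilon=\kappa(L+1)\theta$,*
$$\langle y,\delta\rangle_\varphi\le\varepsilon\|y\|_\varphi\|\delta\|_\varphi, \tag{3.3}$$
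$$\|y\|_\varphi^2\le(1+2\varepsilon^2)\|z\|_\varphi^2\qquad\text{if }\varepsilon^2\le1/2. \tag{3.4}$$
*If $A$ is stable and only the inputs are constrained, both bounds hold with $L=0$, whatever the contact times.*

Both lemmas are proved in Appendix A.

### 3.2. Stability of cooperative model predictive control

**Theorem 8** (*Exponential stability, uniformly in the horizon*)**.** *Let Assumptions 1 and 5 hold. There is a $c>0$, depending only on $A,B_1,\dots,B_M,Q,R$, such that the following statements hold for every feasible initial guess of length $N_0$, every $N\ge N_0$, all step sizes, and all iteration counts $p(k)\le\bar p$, where $\bar p\ge1$.*

*(a) For each $b>0$ there is an $\alpha$, depending only on the same matrices and on $r$, $N_0$ and $b$, such that*
$$|(x(k),u(k))|\le\alpha\,e^{-ck/\bar p}\,\beta\qquad\text{whenever }\beta\le b. \tag{3.5}$$

*(b) Without any restriction on $\beta$,*
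$$|(x(k),u(k))|\le2c_3\,e^{-ck/((N+1)^2\bar p)}\beta.$$

*(c) If $A$ is stable and only the inputs are constrained, (3.5) holds for all $\beta$ with $\alpha=2c_3$.*

**Proof.** Define
$$c=\frac1{16\kappa^2},\qquad\theta_L=\frac1{4\kappa^2(L+1)^2\bar p}\le\bar\theta .$$
Suppose Lemma 7 applies to every local solution with the same $L$ and $t_0$. Take $\varphi(t)=e^{\theta_L(t-t_0)_+}$, so that $2\varepsilon^2=\theta_L/(2\bar p)$. By (3.4) and convexity, the local solutions and the new iterate have $\|\cdot\|_\varphi^2$ at most $e^{\theta_L/(2\bar p)}\|z\|_\varphi^2$. At most $\bar p(k+1)$ iterations are performed through sample $k$. By Lemma 4, every iterate or local solution $y$ at sample $k$ therefore satisfies
$$|y(t)|\le2c_3e^{\theta_Lt_0/2}e^{-\theta_Lt/4}\beta,\qquad t\ge k. \tag{3.6}$$
Taking $t_0=0$ and $L=N$ proves (b). Taking $t_0=0$ and $L=0$ proves (c).

For (a) we apply (3.6) twice. By Lemmas 3 and 6, every local solution has $\sum_t|y(t)|^2\le c_3^2b^2$. At a contact time $|y(t)|\ge r$, so there are at most $L=\lfloor c_3^2b^2/r^2\rfloor$ contact times. Hence (3.6) holds with this $L$ and $t_0=0$.

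Let $t_1$ be the least integer exceeding $(4/\theta_L)(\log(2c_3b/r))_+$. By the bound just obtained, no local solution at sample $k$ has a contact time $t\ge\max(k,t_1)$. Thus (3.6) also holds with $(L,t_0)$ replaced by $(0,t_1)$. Finally, $\theta_0/4=c/\bar p$ and
$$\theta_0t_1/2\le2(L+1)^2(\log(2c_3b/r))_++1,$$
and the right side is independent of $N$ and $\bar p$. □

**Corollary 9.** *Under the assumptions of Theorem 8, suppose the initial input sequence satisfies $|\mathbf u|\le d|x(0)|$ for a fixed $d$. Then the origin is exponentially stable on $\mathcal X_N$. If the admissible inputs are bounded, the feasible sequence of least norm has this property for some $d$.*

**Proof.** The set $\mathcal X_N$ is forward invariant by Lemma 6. Apply Theorem 8(b) with $N_0=N$ and $\beta\le(1+d)|x(0)|$. For the last claim, the least-norm input satisfying $\Pi x(N)=0$ is linear in $x(0)$, and its trajectory lies in $\mathbb B_r$ when $x(0)$ is small. For the remaining states use the bound on the inputs. □

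**Remark 1.** Corollary 9 recovers the conclusion of [1, Theorem 9] without the online constraint (3.6e) and without Assumptions 3(a), 3(e) and 8 of that paper. It also admits state constraints.

**Remark 2.** In the setting of [1], with fixed positive step sizes summing to one, the iterates converge to the centralized optimum [1, Lemma 7]. With shared unstable modes or coupled constraints they may stall elsewhere. Theorem 8 covers that case, but we claim no optimality for it.

## 4. Output feedback

In this section $\mathbb Z=\mathbb R^n\times\mathbb U$ and $(A,B)$ is stabilizable. The controllers predict from an estimate that obeys
$$\hat x^+=A\hat x+Bu+\omega,$$
and $\beta$ is formed with $\hat x(0)$. For a stable linear estimator, $\omega=Ke$, where the estimate error obeys $e^+=A_ee$ with $A_e$ stable.

### 4.1. Reinitialization

The term $\omega(k)$ disturbs the terminal constraint at sample $k+1$. To restore it, find the first $g\ge k+1$ such that the planned inputs satisfy $|u(t)|\le r/2$ on $\mathbb I_{g:g+n-1}$. Add to these $n$ inputs the least-norm sequence that steers $\Pi A^{g-k-1}\omega(k)$ to zero under $(A,\Pi B)$. This sequence exists by stabilizability.

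### 4.2. Stability with estimate error

**Theorem 10** (*Horizon-independent robustness*)**.** *In this setting let Assumptions 1 and 5 hold, and let $p(k)\le\bar p$. For each $b$, $N_0$ and $\bar p$ there are $N_1$, $\bar\omega>0$, $\alpha$ and $\gamma\in(0,1)$ with the following property. If $N\ge N_1$, $\beta\le b$ and $\sup_k|\omega(k)|\le\bar\omega$, then the algorithm remains feasible and*
$$|(\hat x(k),u(k))|\le\alpha\Big(\gamma^k\beta+\sum_{j<k}\gamma^{k-1-j}|\omega(j)|\Big). \tag{4.1}$$

**Proof.** Set
$$\bar J=c_2b,\qquad L=\Big\lfloor\frac{4\bar J^2}{r^2\lambda_{\min}(R)}\Big\rfloor,\qquad\gamma=e^{-\theta_L/4},\qquad N_1=\max(N_0,n(L+1)).$$
For the reinitialized warm start $z$ at sample $k$, let $J(k)^2=\sum_{t\ge k}e^{\theta_L(t-k)}\ell(z(t))$. Then $J(0)\le c_2\beta\le\bar J$.

Suppose this warm start is feasible and $J(k)\le\bar J$. By descent, every prediction computed at sample $k$ has at most $L$ inputs of norm greater than $r/2$. Lemma 7, with the time origin moved to $k$, shows that the iterations multiply the weighted norm by at most $e^{\theta_L/4}$. Advancing one sample multiplies it by at most $e^{-\theta_L/2}$.

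The same count gives $g+n\le k+1+n(L+1)$, so the correction lies within the horizon. Its inputs, and the weighted norm of the resulting change of the prediction, are bounded by $C_L|\omega(k)|$ with $C_L$ independent of $N$. Hence
$$J(k+1)\le\gamma J(k)+C_L|\omega(k)|. \tag{4.2}$$
Choose $\bar\omega$ such that $C_L\bar\omega\le\min(r/2,(1-\gamma)\bar J)$. Then the next warm start is feasible and $J(k+1)\le\bar J$, which closes the induction.

We have $\ell(\hat x(k),u(k))\le J(k)^2$. Moreover, (2.2) holds for $\hat x$ with $|\omega(\tau)|$ added to $\ell^{1/2}$. Since $\rho<\gamma$, (4.1) follows from (4.2). □

**Remark 3.** For $\omega=Ke$, the pair $(\hat x,e)$ therefore decays exponentially whenever $e(0)$ lies in a ball whose radius is independent of $N\ge N_1$. Feasibility under estimate error is assumed in [1, Assumption 12] and is proved for a fixed horizon in [7,8].

## 5. Unlimited iteration

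We now ask when the dependence on $\bar p$ can be removed. In this section $\mathbb Z=\mathbb R^n\times\mathbb U_1\times\dots\times\mathbb U_M$, the step sizes $w_i>0$ are fixed, and $p(k)\ge1$ is arbitrary.

**Definition 11** (*Shared marginal mode*)**.** The controllers share a marginal mode if there are $\zeta\in\mathbb C$ with $|\zeta|=1$ and vectors $\xi_i$ in the complexification of $\mathcal R_i$, not all zero, such that $A\xi_i=\zeta\xi_i$ and $\sum_i\xi_i=0$.

The matrix $A$ is invertible on the range of $\Pi$. Define the *share* of controller $i$ in a trajectory by
$$s_i(t)=-\sum_{\tau\ge t}A^{t-\tau-1}\Pi B_iu_i(\tau)\in\Pi\mathcal R_i, \tag{5.1}$$
and let $s=(s_1,\dots,s_M)$. Then
$$s_i^+=As_i+\Pi B_iu_i,\qquad\sum_is_i=\Pi x. \tag{5.2}$$
The second identity holds because both sides obey the same invertible recursion and vanish for large $t$. Applying it to $y_i-z$ shows that an iteration at sample $k$ leaves $s(t)$ unchanged for $t\le k$. The closed loop thus has well-defined shares $s(k)$.

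**Lemma 12.** *If no marginal mode is shared, every trajectory satisfies $\sum_t|s(t)|^2\le C\sum_t|z(t)|^2$.*

**Lemma 13.** *Let $z$ and $\hat z$ be feasible at sample $k$, with the same initial state, the same inputs before time $k$, and the same shares at time $k$. Then one iteration from $z$ gives*
$$V(z^+)\le(1-\lambda)V(z)+\lambda V(\hat z),$$
*where $\lambda\in(0,1]$ is independent of $k$, $z$ and $\hat z$. If no marginal mode is shared, $\lambda$ is also independent of $N$.*

See Appendix A for the proofs.

**Theorem 14** (*Uniformity in the iteration count*)**.** *In the setting of this section, under Assumptions 1 and 5, the following are equivalent.*

*(i) For each $N_0$ and $b$ there are $\alpha$ and $\gamma\in(0,1)$ such that $|(x(k),u(k))|\le\alpha\gamma^k\beta$ for all $N\ge N_0$, all iteration counts $p(k)\ge1$, and all feasible initial guesses of length $N_0$ with $\beta\le b$.*

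*(ii) The controllers share no marginal mode.*

**Proof.** Assume (ii). In this part $C$ may also depend on $r$, $b$, $N_0$ and the step sizes. Let
$$W(k)=\sum_{t\ge k}\ell(z_{k-1}(t)),\qquad\Omega(k)=W(k)+|x(k)|^2,\qquad\sigma(k)=|(x(k),s(k))|.$$
We first show that
$$W(k+1)\le(1-\lambda)W(k)+C\sigma(k)^2. \tag{5.3}$$
Form $\hat z$ from $z_{k-1}$ by letting each controller apply, from time $k$, the least-norm input that steers $s_i(k)$ to zero in $\min(N,n)$ steps, and zero afterwards. Such an input exists by reachability if $N\ge n$, and the warm start supplies one if $N<n$. Its norm is at most $C\sigma(k)$, and the cost of $\hat z$ from time $k$ is at most $C\sigma(k)^2$.

Hence there is an $r'>0$, independent of $N$, such that $\hat z$ is feasible when $\sigma(k)\le r'$. In that case Lemmas 6 and 13 give (5.3). Otherwise $W(k+1)\le c_2^2b^2\le(c_2b/r')^2\sigma(k)^2$, and (5.3) holds again.

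For $l\ge k$, the part of $z_l$ from time $k$ has cost at most $W(k)$. Lemmas 3 and 12 applied to this part give $\sum_{j=k}^l\sigma(j)^2\le C\Omega(k)$. Summing (5.3) now yields
$$S(k):=\sum_{j\ge k}\Omega(j)\le C'\Omega(k)$$
for some $C'>1$ with the same dependence as $C$. Therefore $S(k+1)\le(1-1/C')S(k)$, and $\Omega(k)\le C'(1-1/C')^k\Omega(0)$. Since $|(x(k),u(k))|^2\le C\Omega(k)$ and $\Omega(0)\le C\beta^2$, (i) follows.

Conversely, let $\zeta$ and $\xi=(\xi_i)$ be as in Definition 11, scaled so that $\operatorname{Re}\xi\ne0$. Choose complex inputs that steer each $\xi_i$ to zero in $n$ steps under $(A,B_i)$. Apply them together from $x(0)=\sum_i\xi_i=0$. The resulting complex trajectory $f$ vanishes for $t\ge n$ and has shares $\xi$ at time $0$. Extend $f$ by zero to negative times. By (5.1), each delayed copy $\zeta^jf(\cdot-j)$ has the same shares at time $0$.

Fix $\epsilon>0$ with $\epsilon\max_t|f(t)|\le r$. For an integer $\nu\ge1$, take $N=\nu n$ and
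$$z_{-1}=\epsilon\operatorname{Re}f,\qquad\hat z=\frac\epsilon\nu\operatorname{Re}\sum_{l=0}^{\nu-1}\zeta^{ln}f(\cdot-ln).$$
Both trajectories are feasible. The copies have disjoint supports, so $V(\hat z)=O(1/\nu)$. By Lemma 13, a sufficiently large constant iteration count gives $V(z_0)=O(1/\nu)$. By descent, all closed-loop inputs are then $O(\nu^{-1/2})$.

Every $z_k$ has shares $\epsilon\operatorname{Re}\xi$ at time $0$. We have $|A^{-\tau-1}\Pi|\le C(1+\tau)^n$, and for fixed $\nu$ the predicted inputs are exponentially small by (3.6). Letting $k\to\infty$ in (5.1) thus gives
$$\epsilon\operatorname{Re}\xi_i=-\sum_{\tau\ge0}A^{-\tau-1}\Pi B_iu_i(\tau)$$
for the closed-loop inputs. If (i) held, the right side would be $O\big(\sum_\tau(1+\tau)^n\min(\nu^{-1/2},\gamma^\tau)\big)$. This tends to zero as $\nu\to\infty$, contradicting $\operatorname{Re}\xi\ne0$. □

**Remark 4.** Condition (ii) holds whenever $A$ has no eigenvalue on the unit circle, however the strictly unstable modes are shared. It also holds for every model in [1], because there the subspaces $\mathcal R_i$ are linearly independent. For those plants the constants are independent of both the horizon and the iteration count.

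## 6. *M* subsystems

Even an $M$-independent bound on the plantwide norm controls the largest subsystem deviation only up to a factor $\sqrt M$. Spatial weights remove this factor on graphs of polynomial growth.

Consider a connected undirected graph on $\mathbb I_{1:M}$, and let $\mathcal N_j$ consist of $j$ and its neighbors. We take the model of [1] with interactions along the graph,
$$x_j^+=A_jx_j+\sum_{i\in\mathcal N_j}B_{ji}u_i,\qquad\ell=\sum_j(x_j'Q_jx_j+u_j'R_ju_j),\qquad u_j\in\mathbb U_j .$$

**Assumption 15.** Each $\mathcal N_j$ has at most $\Delta$ elements. The matrices $A_j,B_{ji},Q_j,R_j$ belong to a fixed finite list, and each $(A_j,Q_j,R_j)$ satisfies Assumption 1. Each $\mathbb U_j$ is closed and convex and contains $\mathbb B_r$.

We relax the condition on the step sizes in (3.2) to
$$w_i\ge0,\qquad\sum_{i\in\mathcal N_j}w_i\le1\quad\text{for all }j. \tag{6.1}$$
This admits $w_i=1/\Delta$ for every $M$, a choice familiar from parallel coordinate descent [18]. Write $z^j=(x_j,u_j)$, and let $\beta_j$ be the norm of $x_j(0)$ together with the initial guess for $u_j$.

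**Theorem 16** (*Decay in time and distance*)**.** *Let Assumption 15 and (6.1) hold, and let $p(k)\le\bar p$. There are $\alpha$ and $\gamma\in(0,1)$, depending only on the list, $\Delta$, $\bar p$ and $N$, such that for every feasible initial guess and every subsystem $o$,*
$$|(x_o(k),u_o(k))|^2\le\alpha\sum_{j=1}^M\gamma^{\,k+\operatorname{dist}(o,j)}\beta_j^2. \tag{6.2}$$
*If all $A_j$ are stable, the dependence on $N$ can be replaced by dependence on $N_0$.*

**Proof.** The change $\delta_i=y_i-z$ vanishes outside $\mathcal N_i$. By (6.1), component $j$ of $z^+$ is a convex combination of $z^j$ and the $y_i^j$ with $i\in\mathcal N_j$. Hence the iterates are feasible.

The proof of Lemma 7 uses $y_i$ only through inner products with responses to $u_i$. It therefore applies with all norms restricted to $\mathcal N_i$, and with constants determined by the matrices of those subsystems. Only finitely many such groups of matrices occur, so one choice of $\rho$ and $\kappa$ serves all controllers. Take $L=N$, or $L=0$ in the stable case, and set
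$$\theta=\theta_L/81,\qquad\varphi(t)=e^{\theta t},\qquad\psi_j=e^{-\theta\operatorname{dist}(o,j)},\qquad E(z)=\sum_j\psi_j\|z^j\|_\varphi^2 .$$
Let $E_i$ be the part of this sum with $j\in\mathcal N_i$. For these $j$ we have $|\psi_j-\psi_i|\le2\theta\psi_i$ and $\psi_i\le e\psi_j$. Writing $\psi_j=\psi_i+(\psi_j-\psi_i)$ and using (3.3) gives
$$\sum_{j\in\mathcal N_i}\psi_j\langle y_i^j,\delta_i^j\rangle_\varphi\le e\,(\kappa(L+1)+2)\,\theta\sqrt{E_i(y_i)E_i(\delta_i)}\le\varepsilon\sqrt{E_i(y_i)E_i(\delta_i)},$$
where now $\varepsilon=9\kappa(L+1)\theta$, so that $2\varepsilon^2=\theta/(2\bar p)$. As in the derivation of (3.4), $E_i(y_i)\le(1+2\varepsilon^2)E_i(z)$. Convexity in each component and (6.1) then give
$$E(z^+)\le E(z)+\sum_iw_i\big(E_i(y_i)-E_i(z)\big)\le(1+2\varepsilon^2)E(z).$$
Thus $E(z_k)\le e^{\theta(k+1)/2}E(z_{-1})$.

Each $x_j$ is driven only by the inputs in $\mathcal N_j$. The proof of Lemma 3, applied to one subsystem at a time, therefore gives
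$$E(z_{-1})\le C\sum_j\psi_j\beta_j^2,\qquad e^{\theta k}|z_k^o(k)|^2\le C\big(|x_o(0)|^2+E(z_k)\big),$$
with $C$ depending only on the list, $\Delta$ and $N_0\le N$. Combining these bounds proves (6.2) with $\gamma=e^{-\theta/2}$. □

Summing (6.2) over distances gives string stability in the sense of [14].

**Corollary 17.** *Suppose in addition that at most $a(1+h)^\nu$ subsystems lie at distance $h$ from any given subsystem. Then*
$$\max_j|(x_j(k),u_j(k))|\le\alpha'\gamma^{k/2}\max_j\beta_j,$$
*where $\alpha'$ depends only on $\alpha$, $\gamma$, $a$ and $\nu$.*

## 7. Example

Consider a tank whose level is adjusted by two controllers,
$$x^+=x+u_1+u_2,\qquad\ell=x^2+u_1^2+u_2^2,\qquad|u_i|\le2,\qquad w_1=w_2=1/2 .$$
The integrator is a shared marginal mode. Take $x(0)=1$ and the initial guess $u_1(0)=-1$, with all other inputs zero. Its cost is $2$, so by descent the input bounds are never active.

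**Proposition 18** (*Sharpness*)**.** *Let $p(k)=p\ge1$. If $|u(k)|\le\alpha\gamma^k$ for all $k$ and all $N$, then*
$$\gamma\ge\frac p{p+2}\ge e^{-2/p}.$$

**Proof.** We may assume $\gamma<1$. Measure $t$ from the current sample. We have $x=s_1+s_2$ and $u_i(t)=s_i(t+1)-s_i(t)$. Let $\nabla^2$ be the central second difference. The optimality conditions of the two local problems are $s_1^*+s_2=\nabla^2s_1^*$ and $s_1+s_2^*=\nabla^2s_2^*$ on $\mathbb I_{1:N-1}$. For $h=s_1-s_2$ and $h^*=s_1^*-s_2^*$, this gives
$$h^*-h=\nabla^2h^*\ \text{ on }\mathbb I_{1:N-1},\qquad h^*(0)=h(0),\qquad h^+=(h+h^*)/2, \tag{7.1}$$
and both sequences vanish for $t\ge N$.

The differences $v(t)=h(t)-h(t+1)$ satisfy $(I+\Lambda)v^*=v$, where $\Lambda$ is the Laplacian matrix of the path on $\mathbb I_{0:N-1}$. The inverse of $I+\Lambda$ is entrywise nonnegative, and initially $h=(1,0,0,\dots)$. Hence $h$ and $h^*$ are always nonnegative and nonincreasing.

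By the proof of Theorem 8(a), these sequences at sample $k$ are exponentially small in $k+t$, uniformly in $N$. Let $N\to\infty$ along a diagonal subsequence. The limits obey the same bounds and satisfy (7.1) for all $t\ge1$. For the limiting warm start $h_k$, define
$$a_k=h_k(0),\qquad m_k=\sum_th_k(t),\qquad m_k'=\sum_tt\,h_k(t).$$
We have $\sum_{t\ge1}\nabla^2h^*(t)=h^*(0)-h^*(1)\ge0$ and $\sum_{t\ge1}t\,\nabla^2h^*(t)=h^*(0)$. Therefore $p$ iterations followed by a shift give
$$m_{k+1}\ge m_k-a_k,\qquad m'_{k+1}=m'_k+\tfrac p2a_k-m_{k+1}.$$

Let $S_k=\sum_{j\ge k}a_j$ and $F_k=\sum_{j\ge k}S_j$. Both moments are nonnegative and tend to zero. Summing the two relations from $k$ onward yields $m_k\le S_k$ and
$$\tfrac p2S_k\le\sum_{j>k}m_j\le F_{k+1}.$$
Since $S_k=F_k-F_{k+1}$ and $F_0\ge a_0=1$, we obtain $F_k\ge(p/(p+2))^k$. On the other hand, $a_k$ is a limit of the closed-loop sums $\sum_{j\ge k}(u_2(j)-u_1(j))$. The hypothesis therefore gives $F_k=O(\gamma^k)$, and the claim follows. □

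The order $1/\bar p$ in Theorem 8(a) thus cannot be improved. The centralized linear quadratic regulator for this plant has its pole at $2-\sqrt3\approx0.27$. Any horizon-independent rate for cooperative MPC is at least $5/6$ with ten iterations and at least $50/51$ with one hundred. The slow signal is $u_1-u_2$: the controllers cannot exchange their shares, and further iteration spreads the imbalance over a longer time.

## 8. Conclusion

Given a feasible initial guess, a detectable quadratic cost and convex constraints with the origin in their interior, cooperative linear MPC with a bounded number of iterations is exponentially stable without a Lyapunov constraint. From bounded initial data, its decay rate is independent of the horizon, the step sizes and the constraint set. For uncoupled input constraints and fixed positive step sizes, a shared mode on the unit circle is the only obstruction to uniformity in the iteration count. This suggests assigning each integrating mode to one controller when a plant is partitioned.

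For input-constrained plants, the same weighted estimate gives a robustness margin that is uniform over long horizons. In input-coupled networks of bounded degree with finitely many subsystem types, it gives subsystem bounds that do not depend on the network size.

## Appendix A. Further proofs

**Proof of Lemma 6.** The argument is that of [1, Lemmas 5 and 6]. The feasible set of (3.1) is closed and convex and contains $z$, and $V$ is strongly convex in the free inputs. Hence $y_i$ exists, is unique, and satisfies $V(y_i)\le V(z)$. The update is a convex combination of $z$ and the $y_i$. A trajectory feasible at sample $k$ is also feasible at sample $k+1$. □

**Proof of Lemma 7.** Let $y$ be the solution of controller $i$, and write $\delta=(\delta_x,\delta_u)$. Then $\delta$ is a response to $u_i$ from the zero state, and it vanishes before time $k$. If $y-\epsilon\eta$ is admissible in (3.1) for all small $\epsilon>0$, optimality gives
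$$\langle y,\eta\rangle\le0. \tag{A.1}$$
Define $T(t)=\sum_{\tau\ge t}\langle y(\tau),\delta(\tau)\rangle$. Summation by parts gives
$$\langle y,\delta\rangle_\varphi=T(0)+\sum_{t\ge1}(\varphi(t)-\varphi(t-1))T(t). \tag{A.2}$$
For $t\le k$ we have $T(t)=\langle y,\delta\rangle\le0$ by (A.1). The terms with $1\le t\le t_0$ vanish. It remains to treat $t>\max(k,t_0)$.

Set $D=n(L+1)$, $q_j=\min(1,\rho^{j-D})$, and
$$Y(t)^2=\sum_{j\ge0}q_j\,\ell(y(t+j)),\qquad H(t)^2=\sum_{j=0}^D|\delta(t+j)|^2 .$$
We claim that
$$T(t)\le C\,Y(t)H(t)\qquad\text{for }t>\max(k,t_0). \tag{A.3}$$

*Case 1: $t+D\le k+N$.* Divide $\mathbb I_{t:t+D-1}$ into $L+1$ blocks of length $n$. One block, say $\mathbb I_{g:g+n-1}$, contains no contact time of $y$. Since $\delta_x(g+n)\in\mathcal R_i$, controller $i$ can steer the zero state to $\delta_x(g+n)$ during this block. Let $\eta$ be zero before time $g$, follow the least-norm such motion on the block, and equal $\delta$ from time $g+n$ onward. On the block, $|\eta(\tau)|\le C|\delta(g+n)|$.

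The trajectory $y-\epsilon\eta$ equals $y$ before the block. On the block it lies in $\mathbb Z$ for small $\epsilon$, because $y$ is interior there. After the block it equals $(1-\epsilon)y+\epsilon z$, which satisfies all constraints, including the terminal one. Thus (A.1) applies, and
$$T(t)=\langle y,\eta\rangle+\sum_{\tau=t}^{g+n-1}\langle y(\tau),\delta(\tau)-\eta(\tau)\rangle\le C\,Y(t)H(t)$$
by the Cauchy–Schwarz inequality and $g+n\le t+D$.

*Case 2: $t+D>k+N$.* From time $t+D$ onward, $\delta$ is a free motion of the stable modes. Hence $|\delta(t+j)|\le C\rho^{j-D}|\delta(t+D)|$ for $j\ge D$, and so $\sum_jq_j^{-1}\ell(\delta(t+j))\le CH(t)^2$. The Cauchy–Schwarz inequality gives (A.3).

*Stable $A$ with input constraints.* Take $L=0$, and let $\eta$ be the response from the zero state to the part of $\delta_u$ at times $\tau\ge t$. Each input of $y-\epsilon\eta$ is a convex combination of the inputs of $y$ and $z$ at that time, so (A.1) applies. Since $\delta(t+j)-\eta(t+j)=(A^j\delta_x(t),0)$,
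$$T(t)\le C|\delta(t)|\sum_{j\ge0}\rho^j\ell(y(t+j))^{1/2}\le C\,Y(t)H(t).$$

This proves (A.3) in all cases. Because $\varphi$ is nondecreasing,
$$\sum_t\varphi(t)Y(t)^2\le\Big(D+\frac1{1-\rho}\Big)\|y\|_\varphi^2,\qquad\sum_t\varphi(t)H(t)^2\le(D+1)|\delta|_\varphi^2\le(D+1)c_1^2\|\delta\|_\varphi^2,$$
where the last step uses Lemma 3 and $\delta_x(0)=0$. Insert (A.3) and $0\le\varphi(t)-\varphi(t-1)\le\theta\varphi(t)$ into (A.2), and apply the Cauchy–Schwarz inequality in $t$. This gives (3.3), and we may enlarge $\kappa$ so that $\kappa\ge\bar\theta^{-1/2}$.

Finally,
$$\|z\|_\varphi^2=\|y\|_\varphi^2-2\langle y,\delta\rangle_\varphi+\|\delta\|_\varphi^2\ge(1-\varepsilon^2)\|y\|_\varphi^2,$$
and $(1-\varepsilon^2)^{-1}\le1+2\varepsilon^2$ for $\varepsilon^2\le1/2$. This proves (3.4). □

**Proof of Lemma 12.** Regard (5.2) as a system on $\Pi\mathcal R_1\times\dots\times\Pi\mathcal R_M$ with state $s$ and output $\Pi x$. All its eigenvalues have modulus at least one. An unobservable eigenvector with eigenvalue on the unit circle would be a shared marginal mode. Hence the restriction $\mathcal A$ of the dynamics to the unobservable subspace has a stable inverse.

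Write $s=s^{\rm u}+s^{\rm o}$, with $s^{\rm u}$ in the unobservable subspace and $s^{\rm o}$ orthogonal to it. The component $s^{\rm o}(t)$ is a linear function of the next $Mn$ inputs and outputs, so $|s^{\rm o}(t)|\le C\sum_{j=0}^{Mn-1}|z(t+j)|$. The other component obeys $s^{\rm u}(t+1)=\mathcal As^{\rm u}(t)+f(t)$ with $|f|\le C(|s^{\rm o}|+|u|)$, and it vanishes for large $t$. Therefore
$$s^{\rm u}(t)=-\sum_{j\ge0}\mathcal A^{-j-1}f(t+j).$$
Young's inequality completes the proof. □

**Proof of Lemma 13.** Let $\delta=z-\hat z$, and let $\delta_i$ be the response from the zero state to the $i$th input block of $\delta$. Then $\delta=\sum_i\delta_i$. The projection by $\Pi$ of the state of $\delta_i$ equals the $i$th share of $\delta$, because both obey the recursion in (5.2) and vanish at time $k$. In particular, $\delta_i$ has length $k+N$. Since the constraints are uncoupled, $z-\epsilon\delta_i$ is admissible for controller $i$ for every $\epsilon\in[0,1]$.

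There is a $\mu\ge1$ such that
$$\sum_i\|\delta_i\|^2\le\mu\|\delta\|^2 .$$
For fixed $N$ this holds because $R>0$ and each $\delta_i$ depends linearly and time-invariantly on the $N$ inputs of $\delta$. If no marginal mode is shared, $\mu$ can be chosen independently of $N$. Indeed, the stable part of the state of $\delta_i$ is the output of a stable filter driven by its input, and the remaining part is bounded by Lemmas 12 and 3.

Set $\lambda=\min_iw_i/\mu$, and compare $y_i$ with $z-(\lambda/w_i)\delta_i$. By convexity and the optimality of $y_i$,
$$V(z^+)\le V(z)-2\lambda\langle z,\delta\rangle+\lambda^2\sum_i\frac{\|\delta_i\|^2}{w_i}\le V(z)-2\lambda\langle z,\delta\rangle+\lambda\|\delta\|^2 .$$
The right side equals $(1-\lambda)V(z)+\lambda V(\hat z)$. □
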